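# ON THE SERIES METHOD WHEN THE TERMS CAN BE EVALUATED IN ANY ORDER

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study exact random variate generation from a density $f=\sum a_j\varphi_j$ when a dominating curve and error estimates $R_n$ for the partial sums are known, and any one term can be evaluated at unit cost. Devroye (1989) bounded the expected number of evaluations in terms of $\int\sum_n R_n$. We give an algorithm whose bound never exceeds a universal constant times his. When the $R_n$ are the tail sums of known bounds on the individual terms, $\sum_n R_n$ is replaced by $\sup_n (n+1)R_n$, taken over only those $n$ for which $R_n>f/10$. For nonincreasing bounds on the terms, we prove lower bounds that apply to all generators. A second algorithm handles Fourier series that vanish on large sets.

**MATHEMATICS SUBJECT CLASSIFICATION:** 65C10

**KEYWORDS AND PHRASES.** Random variate generation. Series method. Fourier series. Legendre series. Expected time analysis. Lower bounds.

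## 1. INTRODUCTION.

A density $f$ is sometimes available only as an infinite series, for example a Fourier or Legendre expansion. The series method (Devroye, 1981; 1986, section IV.5) still produces exact random variates. It applies rejection from a dominating curve $g$, and adds up terms until a known error estimate $R_n$ for the $n$-th partial sum settles the acceptance test. Theorem 1 of Devroye (1989) bounds the number $N$ of terms evaluated by

$$\mathbf EN\le\int g+2\sum_{n\ge1}\int R_n. \tag{1}$$

The method has remained in use in this sequential form (see e.g. Dereudre, Mazzonetto and Roelly, 2016, or Herrmann and Zucca, 2020), and we know of no published improvement of (1) for general series. The bound is infinite when $R_n$ is of order $1/n$, which is the case for the standard error estimates when $f'$ has bounded variation.

In this paper we give up the natural order of the terms. Under the assumptions behind (1), Theorem 1 provides a bound that is at most a constant times (1). It can be far smaller when $R_n$ is the tail sum of known bounds $r_j$ on the individual terms. In that case,

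$$\mathbf EN\le C\int\Big(g+\sup\{(n+1)R_n:\ R_n>f/10\}\Big).$$

Thus the sum becomes a supremum, and errors that are small compared with $f$ no longer count. For nonincreasing $r_j$, Theorem 2 shows on a particular system of functions that a refined form of this bound is optimal up to constants. For Fourier series with coefficients $O(j^{-1-\beta})$, $0<\beta<2$, Theorem 3 gives finite expected cost whenever $\int_{f>0}f^{1-1/\beta}<\infty$, whereas (1) requires $\beta>1$. Theorem 4 shows that for classes of Fourier series with nonincreasing, sufficiently large $r_j$, the expected cost can be uniformly bounded if and only if $R_n=O(1/n)$.

Several ingredients are known. An unbiased $[0,1]$-valued estimate of a probability suffices for an exact acceptance test (Łatuszyński, Kosmidis, Papaspiliopoulos and Roberts, 2011), and a series can be estimated without bias from one random term (see e.g. Rhee and Glynn, 2015). These two facts take care of the points where $f$ is large compared with the tail of the series. The difficulty lies where $f$ is small or zero. There we reject on the evidence of a random walk, and compensate exactly for its mistakes. Random walks appear in the Bernoulli factories of Nacu and Peres (2005) and Huber (2016). Paes Leme and Niazadeh (2026) correct a fallible pilot estimate, by other means, in a problem with coins as inputs.

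We work with exact real arithmetic and a source of independent uniform random variates. As in (1), $N$ counts evaluations of terms, repetitions included, and every term costs one unit whatever its index. Computations involving only the known bounds are not counted. The letters $C,c$ denote positive universal constants, which we have not tried to optimize. We set $\min\emptyset=\infty$, $\sup\emptyset=0$ and $0\cdot\infty=0$.

## 2. THE GENERAL ALGORITHM.

Write $u_j=a_j\varphi_j$ and $S_n=u_0+\dots+u_n$. We are given measurable functions $g$, $R_n$ and $r_j$ such that

$$f\le g,\qquad \int g<\infty,\qquad |f-S_n|\le R_n,\qquad R_n\to0\ \text{a.e.},\qquad |u_j|\le r_j\quad(j\ge1). \tag{2}$$

The last condition is no restriction, since $r_j=R_{j-1}+R_j$ always satisfies it. The tail sum $\bar R_n=\sum_{j>n}r_j\le\infty$ is also an error estimate, so we may and do assume that $R_n\le\bar R_n$. The argument $x$ is usually suppressed.

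Define

$$D(z)=\min\{n\ge0:R_n\le z\},\qquad \bar D(z)=\min\{n\ge0:\bar R_n\le z\},$$

and, for $z>0$,

$$Q(z)=\min_{0\le m\le D(z)}\Big\{m+z^{-2}\Big(\sum_{m<j\le D(z)}r_j\Big)^2\Big\}.$$

Here $D(z)$ is the cost of computing $f$ to within $z$ with certainty. The quantity $Q(z)$ is the cost of the usual Monte Carlo estimate, which sums $m$ terms and samples the others. We have $Q\le D\le\bar D$, and all three functions are nonincreasing. For $Q$, this follows by taking $m=\min(m',D(z))$, where $m'$ is a minimizer for a smaller argument. With $R_n^*=\min(R_0,\dots,R_n)$, we also have

$$\int_0^aD(z)\,dz=\sum_{n\ge0}\min(a,R_n^*)\qquad(a\ge0). \tag{3}$$

Let $m\le n\le\infty$ and $\rho=\sum_{m<j\le n}r_j<\infty$. The subroutine Term$(m,n)$ draws an index $J$ with $\mathbf P\{J=j\}=r_j/\rho$, $m<j\le n$, and returns $\rho u_J/r_J$. It returns $0$ if $\rho=0$. Its value is at most $\rho$ in modulus and has mean $S_n-S_m$, where $S_\infty=f$.

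The algorithm uses the levels

$$t_l=2^{-l}g,\qquad n_l=D(t_l/4)\qquad(l\ge1).$$

It picks a level at random, as a guess of the size of $f(x)$. The guess is checked by summing the series, but each new term in the later part of the sum is accompanied by one step of a random walk. If the guess is much too large, the walk soon hits zero and ends the test.

```
Randomized series method.
repeat generate X with density proportional to g
until Test(X) accepts
return X

Test(x).
[LEVEL.]
  generate L with P{L = l} = 2^(−l), l ≥ 1. set t ← t_L, n ← n_L.
  let m attain the minimum in Q(t/4). set ρ ← r_(m+1) + ... + r_n.
[RACE.]
  for i = 0, 1, ..., n do
    evaluate u_i to obtain S_i.
    if i = n_l and S_i ≥ t_l for some l < L, then reject.
    if i = m, then B ← |S_m − t/2| + ρ + t, K ← ⌈B/t⌉, W ← K.
    if i > m, then
      Z ← S_m − t/2 + Term(m,n).
      W ← W + 1 with probability (1 + Z/B)/2, otherwise W ← W − 1.
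      if W = 0, then reject.
  if S_n < t, then reject.
[CORRECTION.]
  δ ← (S_n − t/2)/B, q ← (1 − δ)/(1 + δ).
  continue with probability (3/5)(1 − q^W)/(1 − q^K), otherwise reject.
[FINISH.]
  accept with probability f(x)/(3t), otherwise reject.
```

The last step is carried out in one of two ways. Put $\bar n=\bar D(t/4)$.

**A.** Generate $V$ uniformly on $[0,3t]$, find the first $i\ge n$ with $|S_i-V|>R_i$, and accept if $V<S_i$.

**B.** Compute $Z'=S_{\bar n}+\text{Term}(\bar n,\infty)$, and accept with probability $Z'/(3t)$.

We use B if $t(\bar n+1)<\int_0^{t/4}D(z)\,dz$, and A otherwise.

**THEOREM 1.** *Under (2), the algorithm halts with probability one and returns a random variate with density $f$. Moreover,*

$$\mathbf EN\le C\int\Big(g+H+\int_f^gQ(z)\,dz\Big)dx,\qquad\text{where}\quad H=\min\Big\{\int_0^fD(z)\,dz,\ \ f\,\bar D(f/10)\Big\}.$$

*This bound is never more than a universal constant times the right-hand side of (1).*

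**PROOF.** Fix $x$ with $g(x)>0$ and $R_n(x)\to0$. Let

$$l^*=\min\{l\ge1:S_{n_l}\ge t_l\}.$$

Since $|S_{n_l}-f|\le t_l/4$, the level $l^*$ is finite if and only if $f>0$. In that case

$$\tfrac34\,t_{l^*}\le f\le\tfrac52\,t_{l^*},\qquad\text{and so}\qquad n_{l^*}\le D(f/10). \tag{4}$$

The upper bound on $f$ comes from the failure of the defining inequality at $l^*-1$, or from $f\le g=2t_1$ when $l^*=1$.

*Exactness.* The race ends in rejection whenever $L\ne l^*$. For every $L$, we have $|Z|<B$, and the steps of the walk are independent with mean $\delta=(S_n-t/2)/B\in(-1,1)$.

Suppose that $L=l^*$. Then $\delta\ge t/(2B)$, so $K\delta\ge1/2$. As $0<q\le e^{-2\delta}$, we get $1-q^K\ge1-1/e>3/5$. The number used in the correction step is therefore a probability.

The process $q^W$ is a martingale, because $\frac{1+\delta}2q+\frac{1-\delta}2q^{-1}=1$. The walk is stopped at zero or after $n-m$ steps, so its final position satisfies

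$$\mathbf E(1-q^W)=1-q^K.$$

Walks that hit zero contribute nothing to the left-hand side. Hence, given $L=l^*$, the last step is reached with probability exactly $3/5$.

By (4), $f\le3t$, so method A halts almost surely and accepts with probability $f/(3t)$. In method B, $\mathbf EZ'=f$ and $|Z'-f|\le2\bar R_{\bar n}\le t/2$. By (4), $0\le Z'\le3t$, so B accepts with the same probability. Since $\mathbf P\{L=l\}=t_l/g$, the test accepts $x$ with probability

$$\frac{t_{l^*}}g\cdot\frac35\cdot\frac f{3t_{l^*}}=\frac f{5g}.$$

When $f=0$ it never accepts. This proves exactness, and the mean number of tests is $5\int g$.

*Cost.* Let $N^*$ be the number of evaluations in one test, and let $\mathbf E_x$ denote expectation given $X=x$. Wald's equation gives $\mathbf EN=5\int g\,\mathbf E_xN^*$, and

$$g\,\mathbf E_xN^*=\sum_{l\ge1}t_l\,\mathbf E_x(N^*\mid L=l).$$

We split this sum into three contributions.

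First consider the race at a level with $t\ge8f$. Then $-t/4\le S_n\le3t/8$, so $\delta\le-t/(8B)$. Also

$$B\le|S_n-t/2|+2\rho+t\le2t+2\rho,\qquad K\le 2B/t.$$

The expected number of steps of the walk is at most

$$K/|\delta|\le16B^2/t^2\le128(1+\rho^2/t^2).$$

The race uses at most $m+1$ evaluations plus two per step. Its expected cost is thus at most $257+16Q(t/4)$. The intervals $(t_l/8,t_l/4]$ with $t_l\ge8f$ are disjoint and lie in $[f,g]$. Since $Q$ is nonincreasing, these levels contribute at most

$$257g+128\int_f^gQ(z)\,dz.$$

Next consider the race at the levels with $t_l<8f$. These $t_l$ sum to at most $16f$. Whatever $L$ is, the race never passes the index $n_{l^*}$. By (4), the contribution is at most $16f(2D(f/10)+1)$. Moreover $fD(f/10)\le10H$, because $D$ is nonincreasing and $D\le\bar D$.

Finally consider the last step, where $t=t_{l^*}$. For $i\ge n$, the minimum $R_i^*$ is attained at an index in $[n,i]$. So method A goes beyond $i$ with probability at most $2R_i^*/(3t)$. As $R_i^*\le t/4$, identity (3) bounds its expected cost by $t^{-1}\int_0^{t/4}D$. Method B needs at most $\bar n+1$ further evaluations. By (4), the contribution is at most

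$$\min\Big\{\int_0^{t/4}D(z)\,dz,\ \ t(\bar n+1)\Big\}\le\tfrac43(H+f).$$

Adding the three contributions proves the bound. For the comparison with (1), use $Q\le D$ and (3):

$$H+\int_f^gQ(z)\,dz\le\int_0^gD(z)\,dz\le g+\sum_{n\ge1}R_n.\qquad\square$$

The bound becomes explicit when the error estimates come from the bounds on the terms.

**COROLLARY.** *Assume (2) with $R_n=\sum_{j>n}r_j<\infty$, and let $\nu=D(f/10)$. Then*

$$\mathbf EN\le C\int\Big(g+f\nu+\sum_{1\le j\le\nu}\sqrt j\,r_j\Big) \tag{5}$$

*and*

$$\mathbf EN\le C\int\Big(g+\sup_{0\le n<\nu}(n+1)R_n\Big). \tag{6}$$

**PROOF.** We have $H\le f\nu$, and $Q(z)\le m+R_m^2/z^2$ for every $m$. Taking the least $m\ge1$ with $R_m\le z\sqrt m$ gives

$$Q(z)\le2+2\,\#\{m\ge1:R_m/\sqrt m>z\}.$$

Indices $m\ge\nu$ are not counted when $z>f$. Therefore

$$\int_f^gQ(z)\,dz\le2g+2\sum_{1\le m<\nu}\frac{R_m}{\sqrt m}.$$

Interchanging summations bounds the last sum by $2\sum_jr_j\sqrt{\min(j,\nu)}$, which is at most $2\sum_{j\le\nu}\sqrt j\,r_j+f\nu$. This proves (5).

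Let $M$ be the supremum in (6). Then $\sum_{1\le m<\nu}R_m/\sqrt m\le M\sum_m m^{-3/2}$. If $f\nu>0$, then $f\nu\le10\nu R_{\nu-1}\le10M$. This proves (6). □

In this setting (1) is of the order of $\int(g+\sum_j jr_j)$. Thus (5) lowers the weight $j$ to $\sqrt j$ and cuts the sum off at $\nu$, at the price of the term $f\nu$.

The gain is not merely in the analysis. The intervals $[S_n-R_n,S_n+R_n]$ are now nested. Where $0<f<g$, the ordinary series method therefore goes beyond $n$ with probability exactly $2R_n/g$ for all large $n$. Its expected cost at such a point is infinite when $\sum R_n=\infty$.

## 3. LOWER BOUNDS.

A *generator* for a class of series is a randomized algorithm that reads coefficients in any adaptive order and performs arbitrary measurable computations. For every member of the class, it must halt almost surely and return a variate with the right density. The bounds below hold even when $N$ counts only distinct coefficients.

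We use one observation repeatedly. *If the same random numbers are used on two inputs, the two runs coincide until a coefficient is read at which the inputs differ.*

Fix $0\le p\le1/2$ and consider the system

$$a_0=1,\qquad\varphi_0=p\,1_{[0,1)}+(1-p)1_{[1,2)},\qquad\varphi_j=1_{[0,1)}-1_{[1,2)}\quad(j\ge1). \tag{7}$$

The interval $[0,1)$ then has probability $p+\sum_{j\ge1}a_j$. Let the $r_j$ be constants, with $R_n=\sum_{j>n}r_j$ and $R_0\le1/20$. If $f=\varphi_0$, then (5) with $g=1_{[0,2)}$ reads

$$\mathbf EN\le C\Big(1+pD(p/10)+\sum_{j\le D(p/10)}\sqrt j\,r_j\Big).$$

The next theorem gives the reverse inequality with $2p$ in place of $p/10$. In this sense, neither $f\nu$ nor the weight $\sqrt j$ in (5) can be improved for general series.

**THEOREM 2.** *Let $r_1\ge r_2\ge\dots\ge0$ and $R_0\le1/20$. Consider the class of series (7) with $|a_j|\le r_j$ for $j\ge1$ and $p+\sum_{j\ge1}a_j\ge0$. Every generator for this class satisfies*

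$$\sup\mathbf EN\ge c\Big(pD(2p)+\sum_{j\le D(2p)}\sqrt j\,r_j\Big)-1,$$

*where the supremum is over the members with $f=\varphi_0$.*

The second half of the proof is a standard change of measure for adaptive sampling (see e.g. Kaufmann, Cappé and Garivier, 2016).

**PROOF.** Put $d=D(2p)$. For $m=4^3,4^4,\dots$, call $\{m+1,\dots,2m\}$ block $m$. Under $\mathbf P_0$, give a uniformly chosen half of block $m$ the value $r_{2m}/2$ and the other half the value $-r_{2m}/2$, independently for all blocks. The remaining $a_j$, $j\ge1$, are zero. Every such input has $f=\varphi_0$ and $|a_j|\le r_j/2$.

We first show that

$$\mathbf E_0N\ge pd. \tag{8}$$

Assume $p>0$ and fix one of these inputs. Suppose that, with positive probability, the generator reads exactly the finite set $S$ and returns a point of $[0,1)$. Let $\sigma=\sum_{j\notin S}r_j$. If $\sigma\ge2p$, subtract $pr_j/\sigma$ from each $a_j$ with $j\ge1$, $j\notin S$. The new input is in the class and gives $[0,1)$ probability zero. It agrees with the old input on $S$, which is a contradiction. Hence $R_{|S|}\le\sigma<2p$, and $|S|\ge d$. There are only countably many finite sets $S$, and $[0,1)$ has probability $p$, so (8) follows.

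Next let $N_m$ be the number of coefficients read in block $m$, and put $\Delta=\sqrt m\,r_{2m}$. We claim that

$$\mathbf E_0N_m\ge m\Delta/208\qquad\text{if }\Delta>p. \tag{9}$$

Define $\mathbf P_1$ like $\mathbf P_0$, except that block $m$ has $m/2+\sqrt m$ positive entries. Under $\mathbf P_1$, the interval $[0,1)$ has probability $p+\Delta$.

Stop the generator when it halts or has read $m/4$ entries of the block. Before this time, a new entry of the block is positive with conditional probability $\alpha_0\in[1/3,2/3]$ under $\mathbf P_0$. Under $\mathbf P_1$ this probability is $\alpha_1$, where

$$0\le\alpha_1-\alpha_0\le\frac4{3\sqrt m}\le\frac16.$$

The relative entropy between these Bernoulli laws satisfies

$$\mathrm{kl}(\alpha_0,\alpha_1)\le\frac{(\alpha_1-\alpha_0)^2}{\alpha_1(1-\alpha_1)}\le\frac{13}m.$$

The other blocks and the generator's random numbers are independent of block $m$, and have the same law under both measures. By the chain rule, the relative entropy between the two laws of the stopped run is at most $13\,\mathbf E_0N_m/m$.

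Let $G$ be the event that $N_m\ge m/4$ or that the output is in $[0,1)$. It is determined by the stopped run, and $\gamma=\mathbf P_1(G)\ge p+\Delta$. If $\mathbf E_0N_m\ge m\Delta/8$, then (9) holds. Otherwise, Markov's inequality gives $\alpha=\mathbf P_0(G)\le p+\Delta/2$. The data processing inequality then yields

$$\frac{13\,\mathbf E_0N_m}m\ge\mathrm{kl}(\alpha,\gamma)=\int_\alpha^\gamma\frac{s-\alpha}{s(1-s)}\,ds\ge\frac{\Delta^2}{8(p+\Delta)}\ge\frac\Delta{16}.$$

This proves (9).

Consequently $m^{3/2}r_{2m}\le208\,\mathbf E_0N_m+pm$ for every block. Summing over the blocks with $m\le d$ and using (8),

$$\sum_{m\le d}m^{3/2}r_{2m}\le208\,\mathbf E_0N+\tfrac43pd\le210\,\mathbf E_0N.$$

The ranges $2m<j\le8m$ cover all $j>128$, and $\sum_{2m<j\le8m}\sqrt j\,r_j\le17m^{3/2}r_{2m}$. The indices $j\le128$ contribute at most $\sqrt{128}\,R_0<1$. Hence

$$pd+\sum_{j\le d}\sqrt j\,r_j\le1+3571\,\mathbf E_0N.\qquad\square$$

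The same system shows what is needed to improve on (1) at all. By our observation, the probability of reading a coefficient at which two inputs differ is at least the total variation distance between their densities.

*Terms must be skipped.* Compare the input $a_j=0$, $j\ge1$, with the input that has $a_j=r_j$ for $j>n$ and $a_j=0$ for $1\le j\le n$. On the former, some index beyond $n$ is read with probability at least $R_n$. A generator that reads the coefficients in their natural order thus has $\mathbf EN\ge\sum_nR_n$.

*Something must be known besides $R_n$.* Suppose the class is described only by $|f-S_n|\le R_n$, with nonincreasing constants $R_n\le1/2$. It then contains the input whose only nonzero coefficient after $a_0$ is $a_{n+1}=R_n$. So every generator has $\mathbf EN\ge\sum_nR_n$ on the input $a_j=0$, $j\ge1$.

Likewise, for small $b>0$, the densities $1/(2\pi)+b\cos(jx)/j$ have Lipschitz constant $b$ and lie at distance $2b/j$ from the uniform density. Every generator for this Lipschitz class therefore reads infinitely many Fourier coefficients in expectation on the uniform density. The infinite expected time noted in section 7.4 of Devroye (1989) is unavoidable.

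## 4. FOURIER SERIES.

Let $\mathcal F(r)$ be the class of densities on the circle $\mathbb R/2\pi\mathbb Z$ of the form $f=\sum u_j$, where

$$u_0=\frac1{2\pi},\qquad u_j(x)=a_j\cos(jx)+b_j\sin(jx),\qquad\sqrt{a_j^2+b_j^2}\le r_j.$$

The $r_j$ are constants, $R_n=\sum_{j>n}r_j$, and $0<R_0<\infty$. A pair $(a_j,b_j)$ counts as one coefficient.

If $\sum\sqrt j\,r_j=\infty$, then (5) is infinite for every $f$ that vanishes on a set of positive measure. For the trigonometric system this obstacle can be removed, by not proposing points where $f$ vanishes.

### 4.1. Localizing before rejecting.

We first select a short arc on which $f$ is constant to within a fixed factor, and use rejection only there. This follows the pattern of the inversion-rejection method (Devroye, 1986, section VII.4). The selection uses triangular kernels, which De la Fuente, Singh and Ballé (2025) employed on a fixed grid for approximate sampling from trigonometric polynomials.

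Define

$$\omega_n=\sum_{j\ge1}r_j\min(1,j^2/n^2)=\frac1{n^2}\sum_{m=0}^{n-1}(2m+1)R_m.$$

These numbers are positive and decrease to zero, and

$$R_M\le(n/M)^2\omega_n\qquad(1\le M\le n). \tag{10}$$

Put $h_k=2\pi2^{-k}$ and $\Omega_k=40\,\omega_{2^k}$. For $v$ a multiple of $h_k$, let $\psi_{k,v}$ be the $2\pi$-periodization of $(1-|x-v|/h_k)_+$. Then $\psi_{0,0}\equiv1$, and

$$\psi_{k,v}=\sum_{i=-1}^1c_i\,\psi_{k+1,\,v+ih_{k+1}},\qquad c_0=1,\quad c_{\pm1}=\tfrac12.$$

The masses $w_{k,v}=\int\psi_{k,v}f$ are given by

$$w_{k,v}=h_k\sum_{j\ge0}\theta(jh_k)u_j(v),\qquad\theta(y)=\Big(\frac{\sin(y/2)}{y/2}\Big)^2,\quad\theta(0)=1. \tag{11}$$

```
Localization method for Fourier series.
k ← 0, v ← 0.
while S_(2^k)(v) < 2Ω_k do
  [MOVE.] choose i in {−1,0,1} with probability proportional to
          p_i = c_i w_(k+1, v + i h_(k+1)).
  v ← v + i h_(k+1), k ← k + 1.
s ← S_(2^k)(v).
repeat generate independent uniform [0,1] random variates U_1, U_2, U_3.
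       Y ← v + h_k (U_1 − U_2)  (mod 2π).
       Z ← S_(2^k)(Y) + Term(2^k, ∞), the term being evaluated at Y.
until 3sU_3 ≤ Z
return Y
```

A move is made by the series method. Generate a uniform $U$ and consider

$$\xi_1=U(p_{-1}+p_0+p_1)-p_{-1},\qquad\xi_2=\xi_1-p_0.$$

Take $i=-1$ if $\xi_1<0$, $i=1$ if $\xi_2>0$, and $i=0$ otherwise. Since $\theta(y)\le4/y^2$, truncating the three series (11) at index $m\ge1$ changes each of $\xi_1,\xi_2$ by at most

$$\eta_{k,m}=\frac{16R_m}{h_km^2}.$$

We increase $m$ until both truncated values exceed $\eta_{k,m}$ in modulus. Both signs are then known.

**THEOREM 3.** *For every $f\in\mathcal F(r)$, the localization method halts with probability one and returns a random variate with density $f$. Moreover,*

$$\mathbf EN\le C\int f\,\nu^*,\qquad\text{where}\quad\nu^*(x)=\min\{n\ge1:\omega_n\le f(x)/240\}.$$

**PROOF.** For $|h|\le h_k$,

$$|f(x+h)+f(x-h)-2f(x)|\le\sum_jr_j\min(4,j^2h^2)\le\Omega_k.$$

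As in the inequality of Glaeser (1963), we combine this with $f\ge0$. Writing $|x-y|$ for distance on the circle, we obtain

$$\tfrac12(f(x)-\Omega_k)\le f(y)\le2f(x)+\Omega_k\qquad(|x-y|\le h_k). \tag{12}$$

*The rejection loop.* When it starts, $s\ge2\Omega_k$, and (10) gives $R_{2^k}\le\Omega_k/40\le s/80$. By (12), $0.24s\le f(Y)\le2.53s$. Since $|Z-f(Y)|\le s/40$, we have $0\le Z\le3s$. Given $Y$, acceptance thus has probability $f(Y)/(3s)\ge0.08$. The loop returns a variate with density $\psi_{k,v}f/w_{k,v}$, at expected cost at most $C2^k$.

*Exactness.* We realize the moves, continued indefinitely, together with a random variable $X$ of density $f$. Let $v_0=0$. Given $X=x$ and the moves that led to $v_k$, choose the next move $i$ with probability

$$c_i\,\psi_{k+1,\,v_k+ih_{k+1}}(x)/\psi_{k,v_k}(x).$$

These ratios telescope. Given $X=x$, a sequence of moves $i_1,\dots,i_k$ has probability $c_{i_1}\cdots c_{i_k}\psi_{k,v_k}(x)$. Integrating against $f$ shows that the moves have the same law as in the algorithm. It also shows that, given the first $k$ moves, $X$ has density $\psi_{k,v_k}f/w_{k,v_k}$. Each grid point is reached from the preceding grid by moves whose weights $c_i$ sum to one, so by induction

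$$\mathbf P\{v_k=v\mid X=x\}=\psi_{k,v}(x). \tag{13}$$

Let $\kappa(x)=\min\{k\ge0:6\Omega_k\le f(x)\}$. Then $2^\kappa\le2\nu^*$, and $\kappa(X)$ is finite almost surely. At $k=\kappa(X)$, we have $|X-v_k|\le h_k$, so (12) gives $f(v_k)\ge2.5\,\Omega_k$. Hence $S_{2^k}(v_k)\ge2\Omega_k$. The level $\tau$ at which the while loop ends therefore satisfies $\tau\le\kappa(X)$.

Since $\tau$ is a stopping time for the moves, the rejection loop samples from the conditional law of $X$ given the first $\tau$ moves. The output thus has density $f$.

*Cost.* The tests in the while statement and the rejection loop have total expected cost at most $C\,\mathbf E2^\tau\le C\,\mathbf E2^{\kappa(X)}$. It remains to bound the cost of the moves.

A move from $(k,v)$ goes beyond index $m$ only if $\min(|\xi_1|,|\xi_2|)\le2\eta_{k,m}$. This has probability at most $8\eta_{k,m}/w_{k,v}$. Each index costs three evaluations. The expected cost $e(k,v)$ of the move therefore satisfies

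$$e(k,v)\le3\Big(M+\frac{256R_M}{h_kM\,w_{k,v}}\Big)\qquad\text{for every integer }M\ge1. \tag{14}$$

The expected cost of all the moves is

$$\mathbf E\sum_{k<\tau}e(k,v_k)\le\mathbf E\sum_{k<\kappa(X)}e(k,v_k).$$

Fix $X=x$, write $\kappa=\kappa(x)$, and let $k<\kappa$. At most two grid points $v$ have $\psi_{k,v}(x)>0$. For such a point, consider the arc of length $h_\kappa\le h_k/2$ that starts at $x$ and runs in the direction of $v$. On this arc $\psi_{k,v}\ge\psi_{k,v}(x)/2$, and $f\ge2.5\,\Omega_\kappa$ by (12). Thus

$$w_{k,v}\ge\psi_{k,v}(x)\,h_\kappa\Omega_\kappa.$$

Combining this with (13), (14) and (10), we obtain for $1\le M\le2^\kappa$

$$\mathbf E\{e(k,v_k)\mid X=x\}\le3\Big(M+\frac{512R_M}{h_kh_\kappa\Omega_\kappa M}\Big)\le3\Big(M+\frac{2^{3\kappa+k}}{M^3}\Big).$$

With $M=\lceil2^{(3\kappa+k)/4}\rceil$, this is at most $9\cdot2^{(3\kappa+k)/4}$. The sum over $k<\kappa$ is at most $C2^\kappa$. Integrating against $f$ completes the proof. □

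**Example.** Let $r_j=Aj^{-1-\beta}$ with $0<\beta<2$. Then $\omega_n\le C_\beta An^{-\beta}$, where $C_\beta$ denotes a constant depending only on $\beta$. Theorem 3 gives

$$\mathbf EN\le C_\beta\Big(1+A^{1/\beta}\int_{f>0}f^{1-1/\beta}\Big).$$

When the integral on the right is finite, the three bounds compare as follows.

| Bound | Finite for |
|---|---|
| Devroye's bound (1) | $\beta>1$ |
| Bound (5) | $\beta>1/2$, and for all $\beta>0$ if $f>0$ a.e. |
| Theorem 3 | all $\beta>0$ |

For instance, let $f$ be proportional to $(1-x^2)_+^\beta$ on $[-\pi,\pi]$. Its Fourier coefficients are a constant multiple of $j^{-\beta-1/2}J_{\beta+1/2}(j)=O(j^{-1-\beta})$, where $J_{\beta+1/2}$ is the Bessel function. The integral is finite for every $\beta>0$. □

### 4.2. The worst case.

By (6), with $g=1/(2\pi)+R_0$, the randomized series method satisfies

$$\sup_{f\in\mathcal F(r)}\mathbf EN\le C\Big(1+\sup_{n\ge0}(n+1)R_n\Big).$$

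For a converse, the class must contain densities that come close to zero. Indeed, if $R_0<1/(2\pi)$, all its members are bounded away from zero, and (5) is bounded over the class.

**THEOREM 4.** *Let $r_j$ be nonincreasing, and suppose that some $f_0\in\mathcal F(r/2)$ vanishes on a set $E$ of measure $\lambda>0$. Every generator for $\mathcal F(r)$ satisfies*

$$\sup_{f\in\mathcal F(r)}\mathbf EN\ge\frac\lambda2\,\sup_{n\ge0}\,(n+1)\min(R_n,1/\pi).$$

*Hence such a class has a generator with uniformly bounded expected cost if and only if $R_n=O(1/n)$.*

**PROOF.** Fix $n$ and $\epsilon$ with $0<2\epsilon<\min(R_n,1/\pi)$. Run the generator on $f=(1-2\pi\epsilon)f_0+\epsilon$. Let $S$ be a set of at most $n$ positive indices, so that $\sigma=\sum_{j\notin S}r_j\ge R_n>2\epsilon$. For $x\in E$, put

$$f_x(y)=f(y)-\frac\epsilon\sigma\sum_{j\notin S}r_j\cos(j(y-x)).$$

This function is nonnegative, belongs to $\mathcal F(r)$, and has the same coefficients as $f$ on $S$.

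The law of the output, restricted to the event that exactly the set $S$ is read, has a density $f^S$. By the observation of section 3, $f^S\le f_x$ almost everywhere, simultaneously for all $x$ in a countable dense subset of $E$. For $y\in E$, we have $f_x(y)\to0$ as $x\to y$. Hence $f^S=0$ almost everywhere on $E$.

There are countably many such sets $S$. So $N\ge n+1$ almost surely when the output lies in $E$, an event of probability $\epsilon\lambda$. Letting $2\epsilon$ increase to $\min(R_n,1/\pi)$ gives the bound. □

The assumption holds for $r_j=Aj^{-1-\beta}$ with $A\ge2$ and $0<\beta\le1$, as the triangular density on $[-\pi/2,\pi/2]$ shows. Theorem 4 concerns the worst case. We do not claim that Theorem 3 is optimal for each individual density.

## 5. LEGENDRE SERIES.

Let $f$ be an absolutely continuous density on $[-1,1]$ whose derivative has total variation at most a known number $V$. For such densities, section 5 of Devroye (1989) uses an error estimate of order $1/n$, which makes (1) infinite. The corollary gives a finite bound.

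We need two classical inequalities for the Legendre polynomials $P_j$, due to Bernstein and Stieltjes (Szegő, 1975, sections 7.3 and 7.33). For $j\ge1$ and $|x|<1$,

$$|P_j(x)|\le\sqrt{\frac2{\pi j}}\,(1-x^2)^{-1/4},\qquad|P_{j+1}(x)-P_{j-1}(x)|\le\frac C{\sqrt j}.$$

The primitive $I_j=(P_{j+1}-P_{j-1})/(2j+1)$ of $P_j$ vanishes at $\pm1$ and is bounded by $Cj^{-3/2}$. For $j\ge2$, two integrations by parts give

$$a_j=\frac{2j+1}2\int_{-1}^1fP_j=\frac12\int_{-1}^1(I_{j+1}-I_{j-1})\,df'.$$

Hence $|a_j|\le CVj^{-3/2}$. Since also $|a_1|\le3/2$, we may take

$$r_j(x)=C(1+V)\,j^{-2}(1-x^2)^{-1/4}.$$

The series converges locally uniformly on $(-1,1)$, and its sum is $f$ because it converges to $f$ in $L_2$. With $g=1/2+R_0$, inequality (6) yields

$$\mathbf EN\le C(1+V).$$

This bound counts Legendre terms, as (1) does. If each coefficient must first be assembled from the moments, a term of index $j$ requires on the order of $j$ moments. The bound then does not control the number of moments used.
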